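\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The matrix-vector complexity of regular generalized trust region subproblems, with and without linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Li solved the generalized trust region subproblem (GTRS) to accuracy $\epsilon$ in time linear in the number $N$ of nonzero entries. They assume that the data have norm at most $\phi$, that a convex combination of the two quadratic forms is at least $\xi I$, and that the constraint matrix has an eigenvalue at most $-\xi$. We determine the matrix-vector complexity of this class. Let $\epsilon\le\phi$ and $T=\phi^2\xi^{-3/2}\epsilon^{-1/2}$. An exactly feasible $\epsilon$ optimal solution can be found with probability $1-\delta$ in time $O(NT\log(n/\delta))$. This improves the known worst-case bounds by a power of the regularity parameter and removes every factor $\log(1/\epsilon)$. If $\xi/\phi$ is below an absolute constant and the dimension $n$ is at least a fixed power of $T$, then $\Omega(T\log n)$ matrix-vector products are necessary. We also find a sharp threshold for the extension to a fixed number of linear inequalities, of rank $r$ and satisfied by the origin. If the constraint matrix has $r+1$ eigenvalues at most $-\xi$, the same runtime holds up to logarithmic factors. If only $r$ such eigenvalues are guaranteed, $\Omega(n)$ products are needed even to estimate the optimal value, with $\phi$, $\xi$ and $\epsilon$ all constant.
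\end{abstract}

\noindent\textbf{Key words.} generalized trust region subproblem, linear time complexity, matrix-vector products, lower bounds, linear constraints

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C26, 90C60, 68Q17

\section{Introduction}
This paper concerns the generalized trust region subproblem
\[
{\rm(GTRS)}\qquad \min\ f(x):=x^TAx+2a^Tx\quad{\rm s.t.}\quad h(x):=x^TBx+2b^Tx+d\le0,
\]
with symmetric, possibly indefinite, $A,B\in\R^{n\times n}$, and its extension
\[
\text{(GTRS-L)}\qquad \min\ f(x)\quad{\rm s.t.}\quad h(x)\le0,\quad Cx\le e,
\]
where $C\in\R^{m\times n}$ has rank $r$. In both problems $v^*$ denotes the optimal value. An \emph{$\epsilon$ optimal solution} is a point that satisfies all the constraints exactly and has $f(x)\le v^*+\epsilon$.

If the constraint of (GTRS) describes a ball, we have the trust region subproblem (TRS). Hazan and Koren \cite{HK} approximated the TRS in time linear in the number $N$ of nonzero entries, and further linear-time methods appear in \cite{HNK,WX}. Lower bounds for the TRS and for the eigenvalue problem that it contains are proved in \cite{CD,SAR,BHSW}. For the optimality theory of the GTRS we refer to \cite{More,PT}.

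Jiang and Li \cite{JL} obtained the first linear-time algorithm for the GTRS with an indefinite constraint. They assume that $B$ has an eigenvalue at most $-\xi$ and that $\mu A+(1-\mu)B\succeq\xi I$ for some $\mu\in(0,1]$. For $\xi\le1$ and data of size $\phi\ge1$, their runtime is $N\phi^3\xi^{-5/2}\epsilon^{-1/2}$ times three logarithms. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} removed one logarithm, using different regularity parameters. Wang, Lu and K{\i}l{\i}n\c{c}-Karzan \cite{WLK} proved linear convergence on instances whose Lagrangian is strongly convex at the optimal multiplier.

The TRS with a fixed number of linear inequalities can be solved in polynomial time \cite{BM}. Its convex relaxation is exact under additional conditions on the extreme eigenspace of the objective \cite{JeyLi,HNK}. Jiang and Li close their paper by proposing to extend their algorithm to additional linear constraints.

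We ask how far the runtime in \cite{JL} can be reduced, and whether this extension is possible. Suppose that the data have norm at most $\phi$, let $0<\epsilon\le\phi$, and put
\begin{equation}\label{eq:T}
T=\frac{\phi^2}{\xi^{3/2}\,\epsilon^{1/2}}.
\end{equation}
Under the assumption of \cite{JL}, we prove the following.
\begin{enumerate}
\item The GTRS can be solved with $O(T\log(n/\delta))$ matrix-vector products and in time $O(NT\log(n/\delta))$, where $\delta$ is the failure probability (Theorem \ref{thm:main}). This improves the worst-case bounds of both \cite{JL} and \cite{WK}.
\item For constant $\delta$, this number of products is optimal up to a constant factor, provided that $\xi/\phi$ is below an absolute constant and $n$ is at least a fixed power of $T$ (Theorem \ref{thm:lower}).
\item For fixed $m$ and $e\ge0$, problem (GTRS-L) can be solved in the same time, up to factors $\log T$, if $B$ has $r+1$ eigenvalues at most $-\xi$ (Theorem \ref{thm:linear}). The semidefinite relaxation need not be exact in this case.
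\item With only $r$ such eigenvalues, (GTRS-L) needs $\Omega(n-r)$ products for constant $\phi,\xi,\epsilon$ (Theorem \ref{thm:threshold}). In particular, under the unchanged assumption of \cite{JL}, no matrix-vector method extends their guarantee to even one linear inequality.
\end{enumerate}
The lower bounds hold for all adaptive randomized algorithms that access $A$ and $B$ through products with vectors. They are not time lower bounds for algorithms that read individual entries.

Our algorithm for the GTRS keeps the scheme of \cite{HK,JL}: homogenize, search over the objective value, and decide each step by a bisection over the multiplier. The power of $\phi/\xi$ is gained by a sharper bound on the norm of the solution and by scaling with this bound before homogenizing. The logarithms are removed by stopping each eigenvalue computation once a negative eigenvalue is known to constant relative accuracy. These eigenvalues shrink geometrically along the bisection, so the whole search costs as much as one accurate computation. With linear constraints, we fix the $r$ coordinates that occur in them and eliminate the others by duality. The $(r+1)$st negative eigenvalue bounds the multiplier on every such slice.

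Section 2 gives the model and the known results that we use. Section 3 develops the subroutines, and Section 4 assembles the algorithms and compares them with earlier ones. Section 5 proves the lower bounds, and Section 6 concludes.

\medskip
\noindent\textbf{Notations.} The eigenvalues of a symmetric matrix $G$ are $\lambda_1(G)\le\lambda_2(G)\le\cdots$. Both the Euclidean norm and the operator norm are written $\norm{\cdot}$. We put $M(\mu)=\mu A+(1-\mu)B$. The number $N\ge n$ bounds the number of nonzero entries of $A$ and $B$. Failure probabilities satisfy $0<\delta\le1/2$. We regard (GTRS) as the case $r=0$ of (GTRS-L).

\section{Preliminary}
Time is measured in exact arithmetic, as in \cite{HK,JL}. Arithmetic operations, comparisons, square roots and Gaussian samples have unit cost. A \emph{product} is one evaluation $z\mapsto(Az,Bz)$. In the lower bounds, an algorithm knows all data except $A$ and $B$, computes for free, and is charged for its worst-case number of products. Our own procedures are stopped if they exceed their stated budgets.

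\begin{asmp}[condition ${\rm R}(p)$]\label{asmp}
Numbers $\phi,\xi>0$ are given such that
\[
\norm A,\norm B,\norm a,\norm b,|d|\le\phi,\qquad \lambda_p(B)\le-\xi,\qquad M(\mu)\succeq\xi I\ \text{ for some }\mu\in(0,1].
\]
The number $\mu$ is not given. If linear constraints are present, then $e\ge0$.
\end{asmp}

The assumption of \cite{JL} is ${\rm R}(1)$, and their parameter $\phi$ is a valid choice here. The requirement $e\ge0$ says that the origin satisfies the linear constraints. For a nonempty polyhedron this can be arranged by a translation, after which $\phi$ must be recomputed. We have $\xi\le\phi$, and we always take $0<\epsilon\le\phi$, so that $T\ge1$.

\begin{lem}[\cite{KW}; Lemmas 3 and 5 in \cite{HK}]\label{lem:ev}
Let $G$ be symmetric of order $n$ with $\norm G\le1$, and let $0<\theta\le2$. A procedure $\textsc{MinEV}(G,\theta,\delta)$ returns a unit vector $z$ that satisfies $z^TGz\le\lambda_1(G)+\theta$ with probability at least $1-\delta$. It uses $O(\theta^{-1/2}\log(n/\delta))$ products with $G$ and $O(n)$ further operations per product.
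\end{lem}

\begin{lem}[Yuan \cite{Yuan}]\label{lem:yuan}
For symmetric $G_0,G_1$, exactly one of the following holds: $(1-\mu)G_0+\mu G_1\succeq0$ for some $\mu\in[0,1]$, or some $z$ satisfies $z^TG_0z<0$ and $z^TG_1z<0$.
\end{lem}

\begin{lem}[S-lemma; see \cite{PT}]\label{lem:S}
Let $f,h$ be quadratic functions, with $h$ negative at some point. If $f\ge v$ on $\{h\le0\}$, then $\mu f+(1-\mu)h\ge\mu v$ everywhere for some $\mu\in(0,1]$.
\end{lem}

\section{Subroutines}

\subsection{Testing a pencil at the cost of one eigenvalue computation}
Let $G(\mu)=(1-\mu)G_0+\mu G_1$. Algorithm \ref{alg:test} decides the alternative in Lemma \ref{lem:yuan} approximately. It is the bisection of \cite{HK,JL} with variable accuracy and an early stopping rule. Refining estimates only as far as a one-dimensional search needs is a familiar device in noisy convex optimization \cite{AFHKR}.

\begin{algorithm}[ht]
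\caption{$\textsc{PencilTest}(G_0,G_1,\eta,\delta)$}\label{alg:test}
\begin{algorithmic}[1]
\Require symmetric $G_0,G_1$ of norm at most $1$, and $0<\eta\le1$
\Ensure $\mu\in[0,1]$ with $G(\mu)\succeq-\eta I$, or $z$ with $z^TG_0z<0$ and $z^TG_1z<0$
\Function{Probe}{$\mu$}
\For{$j=\lceil\log_2(3/\eta)\rceil,\dots,1,0$}
\State $\theta_j\gets2^j\eta/3$; \ $z\gets\textsc{MinEV}(G(\mu),\theta_j,2^{-j}\delta/34)$
\State \textbf{if} $z^TG(\mu)z\le-2\theta_j$ \textbf{then return} $z$
\EndFor
\State stop the whole algorithm and output $\mu$
\EndFunction
\State $\alpha_0\gets0$; \ $\alpha_1\gets1$; \ $z_0\gets\textsc{Probe}(0)$; \ $z_1\gets\textsc{Probe}(1)$
\Loop
\State $\mu\gets(\alpha_0+\alpha_1)/2$; \ $z\gets\textsc{Probe}(\mu)$
\State $i\gets0$ if $z^TG_0z\le z^TG_1z$, and $i\gets1$ otherwise; \ $z_i\gets z$
\If{$z^TG(\alpha_{1-i})z<0$}
\State stop and output a vector in ${\rm span}(z_0,z_1)$ on which both forms are negative
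\EndIf
\State $\alpha_i\gets\mu$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:test}
With probability at least $1-\delta$, Algorithm \ref{alg:test} gives a correct output after $O(\eta^{-1/2}\log(n/\delta))$ products with $G_0,G_1$ and $O(n)$ further operations per product.
\end{thm}

\begin{proof}
Write $g(\mu)=\lambda_1(G(\mu))$. Suppose first that all calls to \textsc{MinEV} succeed.

\emph{Correctness:} If $\mu$ is output, the call with $j=0$ shows that $g(\mu)>-3\theta_0=-\eta$.

For the other output, note that $\nu\mapsto z^TG(\nu)z$ is affine and negative at $\mu$. It is nondecreasing when $i=0$ and decreasing when $i=1$. Hence the loop maintains
\[
z_0^TG(\nu)z_0<0\ \text{ on }[0,\alpha_0],\qquad z_1^TG(\nu)z_1<0\ \text{ on }[\alpha_1,1].
\]
When the stopping rule applies, one of these two functions is negative at each $\nu\in[0,1]$. Lemma \ref{lem:yuan}, applied on ${\rm span}(z_0,z_1)$, shows that the required vector exists. Such vectors form an open cone, symmetric about the origin, so one of them has the form $z_0+tz_1$. It is found by solving two quadratic equations in $t$.

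\emph{Runtime:} Suppose that $\textsc{Probe}(\mu)$ returns $z$ at level $j$, and put $q(\nu)=z^TG(\nu)z$. Since $q(\mu)\le-2\theta_j$ and $g(\mu)\ge q(\mu)-\theta_j$,
\[
g(\mu)\le-2\theta_0,\qquad q(\mu)\le\tfrac23g(\mu).
\]
If $\mu$ then replaces $\alpha_i$, we have $q(\alpha_{1-i})\ge0$, and therefore
\begin{equation}\label{eq:geo}
g(\alpha_i)\le q(\alpha_i)=2q(\mu)-q(\alpha_{1-i})\le\tfrac43g(\mu).
\end{equation}
Thus each update of $\alpha_i$ multiplies $|g(\alpha_i)|$ by at most $3/4$.

A probe reaches level $j$ only if $g(\mu)>-6\theta_j$. This is trivial at the first level, and otherwise follows because level $j+1$ did not return. Every probe but the last is made at a point that becomes a value of $\alpha_0$ or $\alpha_1$. By \eqref{eq:geo}, at most $1+\log_{4/3}(3\cdot2^j)\le5+3j$ values of each endpoint satisfy $2\theta_0\le|g|<6\theta_j$. So there are at most $11+6j$ calls at level $j$, and the number of products is of order
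\[
\sum_{j\ge0}(11+6j)(2^j\eta)^{-1/2}\Bigl(j+\log\frac{34n}{\delta}\Bigr)=O\Bigl(\eta^{-1/2}\log\frac n\delta\Bigr).
\]

In an arbitrary run, the same count holds up to and including the first failed call. Hence the probability that some call fails is at most $\sum_{j\ge0}(11+6j)2^{-j}\delta/34=\delta$.
\end{proof}

In particular, the bisection factor in the subroutine \textsc{PsdPencil} of \cite{JL} can be removed.

\begin{cor}\label{cor:pencil}
Suppose $\norm A,\norm B\le1$ and $M(\mu)\succeq\xi I$ for some $\mu\in[0,1]$. With probability at least $1-\delta$, a number $\mu_1\in[0,1]$ with $M(\mu_1)\succeq\frac\xi2I$ can be found with $O(\xi^{-1/2}\log(n/\delta))$ products.
\end{cor}

\begin{proof}
Take $G_0=(B-\xi I)/2$, $G_1=(A-\xi I)/2$ and $\eta=\xi/4$. No vector makes both forms negative.
\end{proof}

\subsection{A bound on the solution, and scaling}
The radius obtained in \cite{JL} is of order $(\phi/\xi)^{3/2}$. The next lemma reduces it to $4\phi/\xi$.

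\begin{lem}\label{lem:radius}
Assume ${\rm R}(r+1)$ with $\phi=1$. Then $\ker C$ contains a unit vector $y$ with $y^TBy\le-\xi$. The optimal value is attained, and every $1$ optimal solution has norm at most $4/\xi$.
\end{lem}

\begin{proof}
The subspace $\ker C$ has codimension $r$, so it meets the span of the first $r+1$ eigenvectors of $B$ in a unit vector $y$. Choose its sign so that $b^Ty\le0$. Then $y/\sqrt\xi$ is feasible, with objective value at most $3/\xi$. Any feasible $x$ with $f(x)\le3/\xi+1$ satisfies
\[
\xi\norm x^2-2\norm x-1\le\mu f(x)+(1-\mu)h(x)\le3/\xi+1,
\]
where $\mu$ is as in Assumption \ref{asmp}. If $\norm x\ge4/\xi$, the left side is at least $8/\xi-1$, a contradiction. Attainment follows by compactness.
\end{proof}

We scale the problem in two steps. First divide $f,h,\xi,\epsilon$ by $\phi$. Then $\phi=1$, and $T=(\xi^3\epsilon)^{-1/2}$ is unchanged. Next put $R=4/\xi$ and replace $f(x),h(x),e$ by $f(Rx)/R^2$, $h(Rx)/R^2$, $e/R$. This leaves $A$ and $B$ unchanged. We call the result the \emph{scaled problem}. It satisfies ${\rm R}(r+1)$ with $\phi=1$ and must be solved to accuracy $\epsilon_0=\epsilon\xi^2/16$. By Lemma \ref{lem:radius},
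\begin{equation}\label{eq:scaled}
\text{every $\epsilon_0$ optimal solution has norm at most $1$},\qquad(\xi\epsilon_0)^{-1/2}=4T.
\end{equation}

\subsection{Problems with a solution in the unit ball}
\begin{lem}\label{lem:ball}
Suppose that the data of {\rm(GTRS)} have norm at most $1$, that $\lambda_1(B)\le-\xi<0$, and that some optimal solution $x^*$ has $\norm{x^*}\le1$. For $0<\epsilon_0\le1$, an $\epsilon_0$ optimal solution can be found with probability at least $1-\delta$ using $O((\xi\epsilon_0)^{-1/2}\log(n/\delta))$ products and $O(n)$ further operations per product.
\end{lem}

\begin{proof}
\emph{Correctness:} For $|c|\le4$ and $\eta\le\xi/10$, run Algorithm \ref{alg:test} on
\[
G_0=\frac15\begin{pmatrix}d&b^T\\b&B\end{pmatrix},\qquad G_1=\frac15\begin{pmatrix}-c&a^T\\a&A\end{pmatrix}.
\]
Suppose that it outputs $\mu$. Evaluating $5G(\mu)\succeq-5\eta I$ at $(0,y)$, where $y$ is a unit eigenvector for $\lambda_1(B)$, gives $2\mu-\xi\ge-5\eta$. Thus $\mu\ge\xi/4$. Evaluating it at $(1,x^*)$ gives $\mu(v^*-c)\ge-10\eta$. Hence
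\begin{equation}\label{eq:lb}
v^*\ge c-40\eta/\xi.
\end{equation}
Suppose instead that it outputs a vector $(t,y)$, normalized to unit length. If $t=0$, replace $t$ by $\min\{|y^TAy|,|y^TBy|\}/7$. This changes the forms of $5G_0$ and $5G_1$ by at most $6t$, so both stay negative. Then $x=y/t$ satisfies $h(x)<0$ and $f(x)<c$.

We have $|v^*|\le3$. By \eqref{eq:lb}, a first test with $c=4$ and $\eta=\xi/80$ must therefore give a feasible $x$ with $f(x)<4$. Set $l=-3$ and $\Delta=7$. While $\Delta>\epsilon_0$, run the test with $c=l+\Delta/2$ and $\eta=\xi\Delta/160$. If it outputs $\mu$, increase $l$ by $\Delta/4$. Otherwise replace $x$ by the new point. In both cases multiply $\Delta$ by $3/4$. This maintains
\[
-3\le l\le v^*\le f(x)\le l+\Delta\le4,
\]
so the final $x$ is $\epsilon_0$ optimal.

\emph{Runtime:} Allow failure probability $\delta/2$ for the first test and $\delta\epsilon_0/(8\Delta)$ for the test of width $\Delta$. These sum to at most $\delta$. The widths exceed $\epsilon_0$ and form a geometric sequence, so Theorem \ref{thm:test} gives a number of products of order
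\[
\sum_\Delta(\xi\Delta)^{-1/2}\log\frac{8n\Delta}{\delta\epsilon_0}=O\Bigl((\xi\epsilon_0)^{-1/2}\log\frac n\delta\Bigr).\qedhere
\]
\end{proof}

\subsection{Eliminating the variables that the linear constraints do not involve}
Consider the scaled problem with $r\ge1$. Using $r$ Householder reflections, computed in time $O(mrn)$, pass to orthonormal coordinates $x=(u,w)\in\R^r\times\R^{n-r}$ in which $\ker C=\{u=0\}$. A product now takes time $O(N+rn)$, and the linear constraints involve only $u$. Define
\[
v(u)=\min_w\{f(u,w):h(u,w)\le0\},\qquad L=1+\log(mT).
\]
Each slice is strictly feasible because of the direction $y$ in Lemma \ref{lem:radius}. Its minimum is attained because some $M(\mu)$ is positive definite. Let $(u^*,w^*)$ be an optimal solution of the scaled problem.

The function $v$ need not be convex. We approximate it by expanding a resolvent at a few points, as in moment matching for model reduction.

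\begin{lem}\label{lem:model}
With probability at least $1-\delta$, and using $O(TL(rL^2+\log(n/\delta)))$ products, one can compute $O(L)$ closed intervals $I_k\subseteq[\xi/4,1]$ and polynomials $\psi_k(\mu,u)$ of degree $O(L)$ such that
\[
\hat v(u):=\max_k\max_{\mu\in I_k}\frac{\psi_k(\mu,u)}{\mu}
\]
satisfies
\[
\hat v(u)\ge v(u)-\frac{\epsilon_0}{25}\quad\text{on }[-1,1]^r,\qquad \hat v(u^*)\le v^*+\frac{4\epsilon_0}{25}.
\]
On $[-1,1]^r$, both $|\hat v|$ and the Lipschitz constant of $\hat v$ are $O(rT^3)$. The time is $O(N+rn)$ per product.
\end{lem}

\begin{proof}
Put $\eta=\xi\epsilon_0/100=1/(1600T^2)$. Let $K(\mu)$ be the $(w,w)$ block of $M(\mu)$, and let $D=K(1)-K(0)$. The function $g(\mu)=\lambda_1(K(\mu))$ is concave and $2$-Lipschitz on $\R$.

\emph{Step 1: the range of multipliers.} Let $J_0=\{\mu\in[0,1]:g(\mu)\ge0\}$. We find an interval $J$ with $J_0\subseteq J\subseteq[0,1]$ and $g\ge-\eta$ on $J$. Corollary \ref{cor:pencil} gives $\mu_1$ with $g(\mu_1)>0$. Starting from $[\alpha,\alpha']=[\mu_1,1]$, call \textsc{MinEV} at the midpoint with accuracy $\eta/2$. If the returned Rayleigh quotient is negative, move $\alpha'$ to the midpoint; otherwise move $\alpha$. This maintains $g(\alpha)\ge-\eta/2$ and $\max J_0\le\alpha'$. Once $\alpha'-\alpha\le\eta/4$, we have $g(\alpha')\ge-\eta$ and take $\alpha'$ as the right end of $J$. The left end is found in the same way.

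This takes $O(L)$ calls, each allowed failure probability of order $\delta/L$, and so $O(TL\log(nL/\delta))$ products. Evaluating $K(\mu)$ at $y$ gives $-\eta\le2\mu-\xi$ on $J$. Thus $J\subseteq[\xi/4,1]$.

\emph{Step 2: local expansions.} Cut $J$ at its midpoint. Cut each half at the distances $\eta/2,\eta,2\eta,\dots$ from its outer end. This gives $O(L)$ intervals $I_k$. Fix one of them and write it as $[\nu-\rho,\nu+\rho]$. The points $\nu\pm2\rho$ lie within $\eta/2$ of $J$, so
\begin{equation}\label{eq:pm}
K(\nu)+2\eta I\pm2\rho D\succeq0.
\end{equation}
The spectrum of $K(\nu)+2\eta I$ lies in $[\eta,2]$. Chebyshev approximation of $1/(s+\eta/2)$ to error $\eta/20$ gives a polynomial $\pi$ of degree $O(TL)$ with
\[
\frac1{s+\eta}\le\pi(s)\le\frac1s\quad\text{on }[\eta,2].
\]
Set $Y=\pi(K(\nu)+2\eta I)$ and $E=Y^{-1}-K(\nu)$. Then $2\eta I\preceq E\preceq3\eta I$ and $\norm Y\le1/\eta$. By \eqref{eq:pm}, $\norm{Y^{1/2}DY^{1/2}}\le1/(2\rho)$. Hence, for $\mu\in I_k$,
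\begin{equation}\label{eq:series}
(K(\mu)+E)^{-1}=\sum_{j\ge0}(\nu-\mu)^j(YD)^jY,
\end{equation}
and the $j$th term has norm at most $2^{-j}/\eta$.

Write
\[
\mu f+(1-\mu)h=q(\mu,u)+2p(\mu,u)^Tw+w^TK(\mu)w.
\]
The vector $p$ is affine in each of $\mu$ and $u$, and $\norm p\le1+\sqrt r$ for $u\in[-1,1]^r$. We have
\begin{equation}\label{eq:reg}
\min_w\{\mu f+(1-\mu)h+w^TEw\}=q-p^T(K(\mu)+E)^{-1}p.
\end{equation}
Define $\psi_k$ by inserting the first $O(L)$ terms of \eqref{eq:series} into the right side, so that the error is at most $\eta$ on $I_k\times[-1,1]^r$. Its coefficients are obtained by applying $Y,YDY,\dots$ to the $2(r+1)$ coefficient vectors of $p$ and taking inner products. This costs $O(rTL^2)$ products for each interval.

\emph{Step 3: the error.} Fix $u\in[-1,1]^r$. Lemma \ref{lem:S} gives $\mu\in(0,1]$ with $\mu f+(1-\mu)h\ge\mu v(u)$ for all $w$. This forces $K(\mu)\succeq0$, so $\mu$ lies in some $I_k$. Since $E\succeq0$, we obtain $\psi_k(\mu,u)\ge\mu v(u)-\eta$, and hence $\hat v(u)\ge v(u)-4\eta/\xi$.

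Taking $(u,w)=(u^*,w^*)$ in \eqref{eq:reg} and using $\norm{w^*}\le1$ gives $\psi_k(\mu,u^*)\le\mu v^*+4\eta$ for all $k$ and all $\mu\in I_k$. Hence $\hat v(u^*)\le v^*+16\eta/\xi$. These are the two stated inequalities. Finally, the truncated series has norm at most $2/\eta$. So $\psi_k/\mu$ and its gradient in $u$ are $O(r/(\eta\xi))=O(rT^3)$.
\end{proof}

\section{Main algorithms}
\begin{thm}\label{thm:main}
Assume ${\rm R}(1)$ and $0<\epsilon\le\phi$. With probability at least $1-\delta$, an $\epsilon$ optimal solution of {\rm(GTRS)} can be found with $O(T\log(n/\delta))$ products and in time
\[
O\Bigl(\frac{N\phi^2}{\sqrt{\epsilon\,\xi^3}}\log\frac n\delta\Bigr).
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:ball} to the scaled problem and use \eqref{eq:scaled}.
\end{proof}

\begin{algorithm}[ht]
\caption{Find an $\epsilon$ optimal solution of (GTRS-L)}\label{alg:linear}
\begin{algorithmic}[1]
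\Require an instance with $r\ge1$ that satisfies ${\rm R}(r+1)$, and $\epsilon,\delta$
\State form the scaled problem in the coordinates $(u,w)$
\State compute $\hat v$ by Lemma \ref{lem:model}, with failure probability $\delta/2$
\State let $\Omega$ be the set of $u\in[-1,1]^r$ that satisfy the linear constraints
\State find $\hat u\in\Omega$ with $\hat v(\hat u)\le\min_\Omega\hat v+\epsilon_0/4$
\State solve the slice $u=\hat u$ to accuracy $\epsilon_0/2$ by Lemma \ref{lem:ball}, with failure probability $\delta/2$
\State \Return the resulting point in the original coordinates
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:linear}
Let $C$ have $m$ rows and rank $r\ge1$. Assume ${\rm R}(r+1)$ and $0<\epsilon\le\phi$, and put $L=1+\log(mT)$. With probability at least $1-\delta$, Algorithm \ref{alg:linear} returns an $\epsilon$ optimal solution of \textup{(GTRS-L)}. It uses $O(Q)$ products, where $Q=TL(rL^2+\log(n/\delta))$, and time
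\[
O\bigl((N+rn)Q+mrn\bigr)+(2mL)^{O(r)}.
\]
For fixed $m$, this is $O(NT\log(n/\delta))$ times a polynomial in $\log T$.
\end{thm}

\begin{proof}
\emph{Correctness:} By \eqref{eq:scaled}, $u^*\in\Omega$. Lemma \ref{lem:model} gives
\[
v(\hat u)\le v^*+\epsilon_0/5+\epsilon_0/4\le v^*+\epsilon_0/2.
\]
A minimizer $(\hat u,w)$ on the slice is therefore $\epsilon_0$ optimal, and it has norm at most $1$ by \eqref{eq:scaled}. On this slice the linear coefficient vectors have norm at most $2$, and $|h(\hat u,0)|\le4$. After we drop the constant in the objective and divide by $4$, Lemma \ref{lem:ball} applies with margin $\xi/4$ and accuracy $\epsilon_0/8$. Its output is feasible and has value at most $v^*+\epsilon_0$.

\emph{Runtime:} Only line 4 remains to be implemented. For a box $\Omega'$ and a number $c$, the statement that $\hat v\le c$ at some point of $\Omega\cap\Omega'$ reads
\[
\exists u\in\R^r\ \ \forall\mu\in\R:\quad u\in\Omega\cap\Omega'\ \wedge\ \bigwedge_k\bigl(\mu\in I_k\Rightarrow\psi_k(\mu,u)\le c\mu\bigr).
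\]
Renegar \cite[Theorem 1.1]{Ren} shows that a sentence with two quantifier blocks, of sizes $n_1$ and $n_2$, and with $s$ polynomials of degree at most $t\ge2$ can be decided with $(st)^{O(n_1n_2)}$ real operations and evaluations of its Boolean formula. Here $n_1=r$, $n_2=1$, $s=O(m+L)$ and $t=O(L)$, so one decision costs $(2mL)^{O(r)}$.

Bisect first on $c$ and then on the sides of $\Omega'$. By the bounds on $\hat v$ in Lemma \ref{lem:model}, $O(rL)$ decisions give a box $\Omega'\subseteq[-1,1]^r$ with two properties. It contains a point of $\Omega$ at which $\hat v\le\min_\Omega\hat v+\epsilon_0/8$, and $\hat v$ varies on it by at most $\epsilon_0/8$. Any vertex of $\Omega\cap\Omega'$ then serves as $\hat u$. One is found by enumeration in time $(2m)^{O(r)}$.
\end{proof}

We now compare these bounds with earlier ones. Theorem \ref{thm:main} improves the runtime in \cite{JL} by a factor of at least $\phi/\xi$ and by two logarithms.

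The bounds in \cite{WK} are stated for data of norm at most $1$. They use a number $\sigma\in(0,1]$ such that $A+\hat\gamma B\succeq\sigma I$ for some $\hat\gamma\ge0$, a bound $\zeta\ge1$ on $\gamma_+=\max\{\gamma:A+\gamma B\succeq0\}$, and $\kappa=\zeta/\sigma$. Up to iterated logarithms, their time for finding a solution is
\[
N\kappa^2\zeta^{1/2}\epsilon^{-1/2}\log(n/\delta)\log(\kappa/\epsilon),
\]
with $\kappa^{3/2}$ in place of $\kappa^2$ if only the value is wanted. Every such instance satisfies ${\rm R}(1)$ with $\phi=1$ and $\xi=1/(2\kappa)$. Indeed, one can take $\mu=1/(1+\hat\gamma)$, and a unit null vector $y$ of $A+\gamma_+B$ satisfies $(\gamma_+-\hat\gamma)y^TBy\le-\sigma$. So Theorem \ref{thm:main} finds a solution in time $O(N\kappa^{3/2}\epsilon^{-1/2}\log(n/\delta))$, which is below both of their bounds. The instance-dependent linear rate of \cite{WLK} can still be faster when the Lagrangian is strongly convex at the optimal multiplier.

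Condition ${\rm R}(r+1)$ resembles the dimension condition of Jeyakumar and Li \cite{JeyLi} for the TRS. Their condition asks the least eigenvalue of $A$ to have multiplicity at least $r+1$, and it makes the semidefinite relaxation exact. Ours asks for no multiplicity and does not imply exactness. For example,
\[
\min\{(u-\tfrac12)^2+4w^2:\ 1-u^2-w^2\le0,\ u\le0\}
\]
satisfies ${\rm R}(2)$ and has value $9/4$. The standard relaxation admits the average of the lifts of $(1,0)$ and $(-1,0)$, which has value $5/4$.

\section{Lower bounds}

\subsection{The dependence on the margin and the accuracy}
We use the rank-one case of the main theorem of Simchowitz, El Alaoui and Recht. Write $|Z|=(Z^2)^{1/2}$.

\begin{lem}[\cite{SAR}]\label{lem:SAR}
There are constants $c_1,c_2>0$ with the following property. For every $\gamma\in(0,1/2]$ and every $k\ge{\rm poly}(1/\gamma)$, there is a random nonzero symmetric matrix $Z$ of order $k$ such that any algorithm making at most $c_1\gamma^{-1/2}\log k$ products with $Z$ finds a unit vector $z$ with $z^T|Z|z\ge(1-\gamma/12)\norm Z$ with probability at most $\exp(-k^{c_2})$.
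\end{lem}

We embed $Z$ in an instance whose solution norm and optimal multiplier are both of order $\phi/\xi$.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $r\ge0$, $0<\xi\le c_0\phi$, $0<\epsilon\le\phi$ and $n-r\ge T^{C_0}$. Suppose that an algorithm finds an $\epsilon$ optimal solution with probability at least $2/3$ on every instance in $n$ variables that has $r$ independent linear inequalities and satisfies ${\rm R}(r+1)$. Then it uses at least $c_0T\log(n-r)$ products.
\end{thm}

\begin{proof}
By scaling, let $\phi=1$. We may assume $\xi\le1/14$. Suppose that the algorithm uses $q$ products. Take $Z$ from Lemma \ref{lem:SAR} with $k=n-r-2$ and $\gamma=12\cdot1568\,\xi^3\epsilon$. This is allowed if $c_0$ is small and $C_0$ is large.

\emph{Construction:} With probability $0.95$, the power method \cite{KW} finds $\rho$ with $\norm Z\le\rho\le2\norm Z$ using $O(\log k)$ products. Put $S=Z^2/(2\rho^2)$ and $\sigma=\norm S\in[1/8,1/2]$. With probability $0.95$, Lemma \ref{lem:ev} gives $\hat\sigma\in[\sigma-\xi,\sigma]$ using $O(\xi^{-1/2}\log k)$ products. Assume that both steps succeed, and set
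\[
B'=(\hat\sigma+7\xi)I-S,\qquad \beta=\lambda_1(B')\in[6\xi,7\xi].
\]
In the variables $(y,s,t)\in\R^k\times\R\times\R^{r+1}$, let
\[
f=-\norm y^2+\norm t^2,\qquad h=y^TB'y+2\xi s^2-2s-\xi\norm t^2,
\]
with linear constraints $t_1,\dots,t_r\ge0$. The data have norm at most $1$, and $\lambda_{r+1}(B)=-\xi$. The three diagonal blocks of $M(2\xi)$ are bounded below by
\[
-2\xi+6\xi(1-2\xi),\qquad2\xi(1-2\xi),\qquad2\xi-\xi(1-2\xi),
\]
and each of these is at least $\xi$. So ${\rm R}(r+1)$ holds. One product with $(A,B)$ takes two products with $Z$.

\emph{Recovering an eigenvector:} Completing the square gives
\begin{equation}\label{eq:id}
f+\frac h\beta=\frac{y^T(\sigma I-S)y}{\beta}+\frac{2\xi}{\beta}\Bigl(s-\frac1{2\xi}\Bigr)^2+\Bigl(1-\frac\xi\beta\Bigr)\norm t^2-\frac1{2\xi\beta}.
\end{equation}
Take $s=1/(2\xi)$, $t=0$, and $y$ a top eigenvector of $S$ with $\norm y^2=1/(2\xi\beta)$. This point is feasible, so \eqref{eq:id} shows that $v^*=-1/(2\xi\beta)$. For any $\epsilon$ optimal solution, \eqref{eq:id} and the definition of $f$ give
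\[
y^T(\sigma I-S)y\le7\xi\epsilon,\qquad\norm y^2\ge\frac1{14\xi^2}-1\ge\frac1{28\xi^2}.
\]
Hence $z=y/\norm y$ satisfies $z^TSz\ge\sigma-196\xi^3\epsilon\ge(1-\gamma/12)\sigma$. Since $|Z|\succeq Z^2/\norm Z$, it follows that $z^T|Z|z\ge(1-\gamma/12)\norm Z$.

The whole procedure succeeds with probability at least $0.9\cdot\frac23>\exp(-k^{c_2})$. By Lemma \ref{lem:SAR},
\[
2q+O(\xi^{-1/2}\log k)>c_1\gamma^{-1/2}\log k.
\]
The right side is a constant multiple of $T\log k$, while $\xi^{-1/2}\le\xi T$. For small $c_0$ this gives $q\ge c_0T\log(n-r)$.
\end{proof}

For $r=0$, Theorems \ref{thm:main} and \ref{thm:lower} show that the complexity is $\Theta(T\log n)$ in the stated range, at success probability $2/3$. In the notation of \cite{WK}, these instances admit $\zeta=1/\xi$ and $\kappa=2/\xi$. So the exponent $3/2$ of $\kappa$ is optimal as well.

\subsection{The number of negative eigenvalues}
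If $B$ has no negative direction in $\ker C$, a small component of the feasible set can appear or disappear under an arbitrarily small change of the data. Examples with this kind of sensitivity appear in \cite{BDH}. We use it to encode a definiteness test with an arbitrarily small gap in an instance with constant parameters. The analysis of Wishart matrices under adaptive products in part (b) follows Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}; see \cite{SWYZ} for a related bound on testing rank.

\begin{thm}\label{thm:threshold}
Let $1\le r<n$. Consider the strictly feasible instances of \textup{(GTRS-L)} that have $f(x)=\norm x^2$ and $r$ independent linear inequalities, and that satisfy ${\rm R}(r)$ with $\phi=2$ and $\xi=1$.
\begin{enumerate}
\item[\rm(a)] Let $G$ be symmetric of order $n-r+1$ with $\norm G\le1$, and let $0<\gamma\le1$. In time linear in $n$ and the number of nonzero entries of $G$, one can form such an instance with $v^*\ge1$ if $G\succ0$, and $v^*\le1/4$ if $\lambda_1(G)\le-\gamma$.
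\item[\rm(b)] Any algorithm that estimates $v^*$ within $1/4$ with probability at least $2/3$ on all these instances uses at least $(n-r)/10-1$ products. The same holds for finding a $1/4$ optimal solution.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $x=(u,y)\in\R^r\times\R^{n-r}$ and $s=\gamma/8$. Define
\begin{equation}\label{eq:gadget}
h(u,y)=\begin{pmatrix}s\\y\end{pmatrix}^TG\begin{pmatrix}s\\y\end{pmatrix}+2u_1-\norm u^2,
\end{equation}
and impose the $r$ inequalities
\[
u_2\ge0,\ \dots,\ u_r\ge0,\qquad u_1\ge u_2+\dots+u_r.
\]
For $r=1$ these reduce to $u_1\ge0$. The matrix $B$ has the diagonal block $-I_r$, and $M(1)=I$, so ${\rm R}(r)$ holds. The point $u=(3,1/r,\dots,1/r)$, $y=0$ is strictly feasible.

The linear constraints imply $u_1\ge0$ and $\norm u^2\le2u_1^2$, so
\begin{equation}\label{eq:cone}
2u_1-\norm u^2\ge2u_1(1-u_1).
\end{equation}
If $G\succ0$, every feasible point therefore has $u_1>1$, and $v^*\ge1$.

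If $\lambda_1(G)\le-\gamma$, take a corresponding unit eigenvector $(t,y_0)$ with $t\ge0$. The form of $G$ at $(t+\gamma/4,y_0)$ is at most $-\gamma+\gamma/2+\gamma^2/16<0$. Hence the point $u=0$, $y=sy_0/(t+\gamma/4)$ is feasible. Its norm is at most $1/2$, so $v^*\le1/4$.

(b) Let $k=n-r+1$. Let $W=XX^T$, where $X$ is a standard Gaussian $k\times\nu$ matrix and $\nu\in\{k-1,k\}$. Choose $\Lambda$ large and then $\gamma$ small, depending only on $k$, so that the following holds with probability $0.99$ for each $\nu$: $\norm W\le\Lambda$, and $\lambda_1(W)>\gamma\Lambda$ if $\nu=k$. On this event, $G=W/\Lambda-\gamma I$ is positive definite if $\nu=k$ and has $\lambda_1(G)=-\gamma$ if $\nu=k-1$.

In \eqref{eq:gadget}, one product with $W$ determines $b$ and $d$, and each product with $B$ takes one more. Thus an algorithm with $q$ products identifies $\nu$ with probability at least $0.66$ using $\tau=q+1$ products with $W$. The two laws of its transcript must then have total variation distance at least $0.32$.

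Suppose that $\tau\le k/10$. In an orthonormal basis that starts with the normalized first query, rotational invariance gives
\[
W=\begin{pmatrix}\chi&\sqrt\chi\,g^T\\ \sqrt\chi\,g&gg^T+W'\end{pmatrix}.
\]
Here $\chi\sim\chi^2_\nu$, the vector $g$ is standard Gaussian, $W'$ has the law of $W$ with $(k-1,\nu-1)$ in place of $(k,\nu)$, and the three are independent. The first answer is determined by $(\chi,g)$. Each later query can be answered from $(\chi,g)$ and one product with $W'$. By induction, the transcript is a function, not depending on $\nu$, of independent variables $\chi_i\sim\chi^2_{\nu-i}$ for $0\le i<\tau$ and of further independent randomness whose law does not depend on $\nu$.

Let $\Psi$ be the digamma function. The sum of the two Kullback--Leibler divergences between $\chi^2_j$ and $\chi^2_{j+1}$ is
\[
\tfrac12\Bigl(\Psi\bigl(\tfrac{j+1}2\bigr)-\Psi\bigl(\tfrac j2\bigr)\Bigr)\le\tfrac12\Bigl(\Psi\bigl(\tfrac j2+1\bigr)-\Psi\bigl(\tfrac j2\bigr)\Bigr)=\frac1j.
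\]
So the divergence between the transcripts is at most $\tau/(k-\tau)\le1/9$. Pinsker's inequality bounds their total variation distance by $1/\sqrt{18}<0.32$, a contradiction. Hence $q+1>k/10$.

Finally, a $1/4$ optimal solution $x$ gives the estimate $\norm x^2$ without further products.
\end{proof}

Condition ${\rm R}(p)$ becomes stronger as $p$ grows. Theorems \ref{thm:linear} and \ref{thm:threshold} therefore locate the threshold exactly. For fixed $m$, a number of products that is logarithmic in $n$ for all fixed $\phi,\xi,\epsilon$ can be guaranteed under ${\rm R}(p)$ if and only if $p>r$.

The construction also limits algorithms that read entries, if they must write their output as fractions. In \eqref{eq:gadget}, take $r=1$, $s=1/2$ and the tridiagonal form $\frac1{25}\sum_{j=1}^{n-1}(3y_j-2y_{j-1})^2$, with $y_0=s$. By \eqref{eq:cone}, the only feasible point with $f<1$ is $u=0$, $y_j=2^{j-1}/3^j$, and it has $f<1/5$. So this instance has $N=O(n)$ entries of constant size, and its only $1/4$ optimal solution takes $\Omega(N^2)$ bits to write.

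\section{Conclusion}
Under the assumption of Jiang and Li, and for $\epsilon\le\phi$, small $\xi/\phi$ and polynomially large dimension, the GTRS takes $\Theta(\phi^2\xi^{-3/2}\epsilon^{-1/2}\log n)$ matrix-vector products. The search for the multiplier and the search for the optimal value cost only a constant factor. Among matrix-vector methods, the extension to a fixed number of linear inequalities of rank $r$ is possible exactly when their requirement of one negative eigenvalue is strengthened to $r+1$. The negative half of this statement concerns exactly feasible solutions and the true optimal value; it does not exclude methods that allow a fixed violation of the quadratic constraint. We do not know whether the extra logarithmic factors in Theorem \ref{thm:linear} are necessary.

\end{document}
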